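\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Admissible estimators improving upon the Lindley, blockwise and nested James--Stein estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate normal mean is to be estimated under quadratic loss. Every family of subspaces, any two of which are orthogonal or nested, gives rise to an estimator of James--Stein type. Lindley's estimator, shrinkage toward a regression model and the blockwise James--Stein estimator are examples. For each such estimator we give an explicit admissible generalized Bayes estimator which dominates it. For the James--Stein estimator itself the construction returns Kubokawa's estimator. In all other cases the improvement is strict at every parameter point, the origin included. When the family contains the whole space, the estimator to be improved is quasi-admissible, so that no comparison of unbiased risk estimates can give the result. Our proof applies Stein's identity to only half of the cross term in the risk, and uses the fact that the resulting differential operator commutes with truncation of Gaussian mixtures. We also obtain an exact and admissible improvement of the blockwise harmonic prior, of the kind conjectured by Brown and Zhao. For a mean matrix, we show that the singular value shrinkage prior improves upon the Efron--Morris estimator under matrix quadratic loss.
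\end{abstract}

\section{Introduction}

Suppose that $X\sim N_p(\theta,I_p)$ with $p\ge3$, and that an estimator $\delta$ of $\theta$ is judged by its risk
\[
R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2 .
\]
For a positive function $m$ we write
\[
\delta_m(X)=X+\nabla\log m(X).
\]
Let $\varphi$ be the standard normal density on $\R^p$. If $m=\pi*\varphi$ is the marginal of a prior $\pi$, then $\delta_m$ is the generalized Bayes estimator. The function $m(x)=\|x\|^{2-p}$ is not a marginal. It gives the estimator of \citet{JS},
\[
\delta_{JS}(X)=\{1-(p-2)/\|X\|^2\}X ,
\]
which dominates $X$. The standard tool for such comparisons is the following identity.

\begin{lemma}[\citealp{S81}]\label{stein}
If $f$ is weakly differentiable and $E_\theta|\partial_if(X)|<\infty$, then $E_\theta[(X_i-\theta_i)f(X)]=E_\theta[\partial_if(X)]$.
\end{lemma}

It shows that the risk of $X+g(X)$ has the unbiased estimate
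\begin{equation}\label{sure}
\hat R=p+2\dv g+\|g\|^2 .
\end{equation}
An estimator is called quasi-admissible if \eqref{sure} cannot be lowered pointwise by changing $g$. The James--Stein estimator is quasi-admissible, and yet its positive part dominates it \citep{Bar}.

\citet{K91} found an admissible improvement $\delta_K$, namely the generalized Bayes estimator for the harmonic prior $\|\theta\|^{2-p}$. \citet{M07} asked for two things of an improved estimator. It should be admissible, and it should gain at the origin, where $\delta_K$ and $\delta_{JS}$ have the same risk. He introduced the estimators $\{1-\phi_\alpha(\|X\|^2)/\|X\|^2\}X$ with
\begin{equation}\label{phialpha}
\phi_\alpha(w)=w\,\frac{\int_0^1\lambda^{\alpha(p-2)/2}e^{-\alpha w\lambda/2}d\lambda}{\int_0^1\lambda^{\alpha(p-2)/2-1}e^{-\alpha w\lambda/2}d\lambda},
\end{equation}
where $\alpha=1$ gives $\delta_K$. From a condition of \citet{K94} he deduced that for $\alpha>1$ they dominate $\delta_{JS}$ with a gain at the origin, and he left their admissibility open. Further improvements of $\delta_{JS}$ are given by \citet{MT25,MT26}. All of this work concerns shrinkage governed by the single statistic $\|X\|^2$.

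In applications one more often shrinks toward a subspace, or within several subspaces at once. \citet{L62} shrinks toward the grand mean:
\begin{equation}\label{lindley}
\delta_L(X)=\bar X\mathbf 1+\Bigl(1-\frac{p-3}{\|X-\bar X\mathbf 1\|^2}\Bigr)(X-\bar X\mathbf 1),\qquad p\ge4 .
\end{equation}
The blockwise James--Stein estimator, which goes back to \citet{S66}, applies $\delta_{JS}$ in each of several orthogonal subspaces, such as the strata of a balanced analysis of variance or the levels of a wavelet expansion. One can improve these estimators by using $\delta_K$ in each subspace, but the result is no longer admissible. \citet{BZ} showed that estimators of both kinds are improved by a further shrinkage of the whole vector. They conjectured that the product of harmonic priors can be improved in a similar way, and \citet{MKS} confirmed this asymptotically, as the noise variance tends to zero with $\theta$ fixed. We know of no explicit admissible estimator that has been shown to dominate \eqref{lindley} or the blockwise estimator.

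We treat these problems together. A \emph{nested family} is a finite set $\F$ of subspaces of $\R^p$, each of dimension at least three, such that any two members are orthogonal or one contains the other. For $A\in\F$ let $p_A=\dim A$, let $P_A$ be the orthogonal projection onto $A$, and let $w_A=\|P_Ax\|^2$. Define constants $c_A$ recursively by
\begin{equation}\label{cA}
\sum_{B\in\F,\ B\subseteq A}c_B=p_A-2\qquad(A\in\F).
\end{equation}
They are positive, as we check in Section 2. The \emph{nested James--Stein estimator} is
\begin{equation}\label{nested}
\delta_\F(X)=X-\sum_{A\in\F}\frac{c_A}{w_A}P_AX .
\end{equation}
The family $\{\R^p\}$ gives $\delta_{JS}$, the family $\{\mathbf 1^\perp\}$ gives $\delta_L$, and a family of orthogonal subspaces gives the blockwise estimator. A chain gives successive shrinkage toward nested linear models, and a general family gives multilevel shrinkage along a tree.

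The coefficient $c_A/w_A$ is the mean of the gamma density proportional to $\lambda^{c_A/2-1}e^{-\lambda w_A/2}$. Our proposal is to condition these gamma variables on the event that no direction is over-shrunk. Put
\[
D=\Bigl\{\lambda\in(0,\infty)^\F:\ \sum_{B\in\F,\ B\supseteq A}\lambda_B<1\ \text{ for all }A\in\F\Bigr\},
\]
and
\begin{equation}\label{star}
\delta_\F^*(X)=X-\sum_{A\in\F}\hat\lambda_AP_AX,\qquad
\hat\lambda_A=\frac{\int_D\lambda_A\prod_{B}\lambda_B^{c_B/2-1}e^{-\lambda_Bw_B/2}\,d\lambda}{\int_D\prod_{B}\lambda_B^{c_B/2-1}e^{-\lambda_Bw_B/2}\,d\lambda}.
\end{equation}
We shall prove that $\delta^*_{\F\cup\{\R^p\}}$ is admissible and dominates $\delta_\F$, for every nested family. Unless $\F=\{\R^p\}$, its risk is strictly smaller at every $\theta$. Thus both of Maruyama's requirements are met for all the estimators \eqref{nested} other than $\delta_{JS}$.

In Section 2 we show that $\delta_\F$ is quasi-admissible when $\R^p\in\F$. In Section 3 we give a condition for domination which applies to quasi-admissible estimators, and a general construction of admissible estimators satisfying it. Section 4 contains the main theorem and the exact form of the conjecture of Brown and Zhao. Section 5 applies the method to a mean matrix.

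\section{Quasi-admissibility}

We begin with the elementary properties of $\delta_\F$. Let $B_1,\dots,B_l$ be the maximal members of $\F$ strictly contained in $A$. They are mutually orthogonal, and \eqref{cA} gives
\[
c_A=p_A-2-\sum_{i=1}^l(p_{B_i}-2).
\]
This is at least one in each of the cases $l=0$, $l=1$ and $l\ge2$. Put
\[
b_A=p_A-2-c_A=\sum_{B\subsetneq A}c_B,\qquad H_\F(x)=\prod_{A\in\F}w_A^{-c_A/2}.
\]
Then $\delta_\F=\delta_{H_\F}$, and $b_A>0$ unless $A$ is a minimal member of $\F$. The inner product $\ip{P_Ax}{P_Bx}$ is $w_B$ if $B\subseteq A$ and is zero if $B\perp A$. Hence
\[
\|\nabla\log H_\F\|^2=\sum_A\frac{c_A(c_A+2b_A)}{w_A},\qquad
\Delta\log H_\F=-\sum_A\frac{c_A(c_A+b_A)}{w_A},
\]
and therefore
\begin{equation}\label{lap}
\frac{\Delta H_\F}{H_\F}=\sum_A\frac{b_Ac_A}{w_A},\qquad
R(\theta,\delta_\F)=p-\sum_Ac_A^2\,E_\theta[w_A^{-1}].
\end{equation}
Lemma \ref{stein} applies here because every $p_A\ge3$.

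We call $\F$ \emph{complete} if $\R^p\in\F$. Adding $\R^p$ to an incomplete family leaves the other constants unchanged, so by \eqref{lap} it lowers the risk at every $\theta$. It is therefore enough to improve upon $\delta_\F$ for complete $\F$.

\begin{lemma}\label{locint}
For $A\in\F$, the function $H_A=\prod_{B\subseteq A}w_B^{-c_B/2}$ on $A$ is homogeneous of degree $2-p_A$ and locally integrable. Consequently there is $C_A<\infty$ such that, for all $f\ge0$,
\[
\int_Af(\|y\|)H_A(y)\,dy=C_A\int_0^\infty f(r)\,r\,dr .
\]
\end{lemma}

\begin{proof}
The degree is given by \eqref{cA}. By induction and Fubini's theorem, $\prod_iH_{B_i}$ is locally integrable on $A$. Being homogeneous, it is integrable over the unit sphere of $A$, where it equals $H_A$. Now use polar coordinates.
\end{proof}

The next theorem shows that \eqref{sure} is of no further use once the family is complete. The cutoff argument is in the manner of \citet{B71,B88}. See \citet{BZ} for results of this kind on blockwise estimators.

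\begin{thm}\label{quasi}
If $\F$ is complete, then $\delta_\F$ is quasi-admissible. More precisely, let $k$ be a $C^1$ vector field on the set where all $w_A>0$. If $\hat R(\delta_\F+k)\le\hat R(\delta_\F)$ on that set, then $k=0$.
\end{thm}

\begin{proof}
Write $H=H_\F$. The assumed inequality is $H\|k\|^2\le-2\dv(Hk)$. Let $\chi=\prod_A\chi_A(\|P_Ax\|)$, where each $\chi_A:(0,\infty)\to[0,1]$ is Lipschitz with compact support. Multiplying by $\chi^2$, integrating by parts and using the Cauchy--Schwarz inequality, we get
\[
\int\chi^2H\|k\|^2\le16\int H\|\nabla\chi\|^2\le16\,|\F|\sum_A\int H\,(\chi_A')^2\prod_{B\supsetneq A}\chi_B^2 .
\]
Consider the term for $A$. On the support of its integrand the factors $w_B^{-c_B/2}$ with $B\supsetneq A$ are bounded. If $A\ne\R^p$, then $\|x\|$ is bounded there too, because of the factor $\chi_{\R^p}$. The product of the factors with $B\perp A$ is locally integrable on $A^\perp$. By Lemma \ref{locint} the term is at most $C\int_0^\infty\chi_A'(r)^2r\,dr$, where $C$ depends only on the $\chi_B$ with $B\supsetneq A$.

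Take $\chi_A=1$ on $[\varepsilon,1/\varepsilon]$, and let it fall to zero linearly in $\log r$ on both sides. If it falls slowly enough, $\int\chi_A'(r)^2r\,dr$ is as small as we please. Choosing the $\chi_A$ from the largest subspace downward, we can make every term less than $\varepsilon$. Letting $\varepsilon\to0$ gives $\int H\|k\|^2=0$.
\end{proof}

For admissibility itself we shall use the following result. It is stated in this form in Lemma 3.2 of \citet{MKS}.

\begin{thm}[\citealp{B71}]\label{brown}
Let $m=\pi*\varphi$ be finite, and let $\bar m(r)$ be its average over the sphere $\|x\|=r$. If $\|\nabla\log m\|$ is bounded and $\int_1^\infty r^{1-p}\,\bar m(r)^{-1}dr=\infty$, then $\delta_m$ is admissible.
\end{thm}

\section{Domination by truncation}

In this section we fix an orthogonal decomposition of $\R^p$ into blocks. We write $x=(x_1,\dots,x_N)$, where $x_j$ is an $n_j\times q_j$ matrix with $n_j\ge q_j$. Matrix blocks are needed only in Section 5. In Section 4 every $q_j$ is one, and the only singular value of $x_j$ is $\|x_j\|$.

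Let $\Omega$ be the set where each $x_j$ has rank $q_j$. A function on $\Omega$ is called \emph{increasing} if it depends only on the singular values of the blocks and is nondecreasing in each of them. A positive smooth function $m$ on $\Omega$ is called \emph{regular} if $g=\nabla\log m$ is weakly differentiable on $\R^p$, and if $\|g\|^2$ and the first derivatives of $g$ are integrable under every $\theta$. Our comparison is expressed through the operator
\[
Lm=\Delta m+\ip{x}{\nabla m}.
\]

\begin{thm}\label{compare}
Let $H$ and $m$ be regular, and let $m/H$ be increasing. Then
\begin{equation}\label{crit}
R(\theta,\delta_H)-R(\theta,\delta_m)\ \ge\ E_\theta\Bigl[\frac{LH}{H}-\frac{Lm}{m}\Bigr],
\end{equation}
with equality at $\theta=0$. If there is only one block and $m/H$ is not constant, the inequality is strict for $\theta\ne0$.
\end{thm}

\begin{proof}
With $g=\nabla\log m$ we have $R(\theta,\delta_m)=p+E_\theta[2\ip{X-\theta}{g}+\|g\|^2]$. Apply Lemma \ref{stein} to just one of the two copies of $\ip{X-\theta}{g}$. Since $\dv g+\|g\|^2+\ip xg=Lm/m$, this gives
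\begin{equation}\label{half}
R(\theta,\delta_m)=p+E_\theta[Lm/m]-E_\theta\ip{\theta}{\nabla\log m}.
\end{equation}
The same holds for $H$. So the left side of \eqref{crit} minus the right side equals $E_\theta\ip{\theta}{\nabla\log(m/H)}$. We find its sign by the reflection argument familiar from positive-part estimators \citep{Bar}.

For almost every $x$ the singular values within each block are distinct and positive. The singular value decompositions of the blocks then give $x=\sum_i\sigma_ie_i$, where the $e_i=\nabla\sigma_i$ are orthonormal and each is a rank one matrix in one block. Since $m/H$ is increasing,
\[
\nabla\log(m/H)=\sum_i\gamma_i(\sigma)e_i,\qquad\gamma_i\ge0 .
\]
The map $x\mapsto x-2\sigma_ie_i$ changes the sign of one left singular vector. It preserves Lebesgue measure and all the singular values, sends $e_i$ to $-e_i$, and multiplies $\varphi(x-\theta)$ by $e^{-2\sigma_i\ip{\theta}{e_i}}$. Hence
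\[
E_\theta[\gamma_i\ip{\theta}{e_i}]=\tfrac12E_\theta\bigl[\gamma_i\ip{\theta}{e_i}\bigl(1-e^{-2\sigma_i\ip{\theta}{e_i}}\bigr)\bigr]\ge0 .
\]
If there is one block and $\theta\ne0$, then $\ip{\theta}{e_i}\ne0$ almost everywhere. The sum over $i$ is then positive unless all the $\gamma_i$ vanish.
\end{proof}

To compare this with earlier conditions, take $H=\|x\|^{2-p}$ and $\delta_m=\{1-\phi(w)/w\}X$ with $w=\|X\|^2$. The two requirements that $m/H$ be increasing and that $Lm/m\le LH/H$ become
\[
\phi\le p-2,\qquad 2w\phi'\ge(p-2-\phi)(w-\phi).
\]
The functions \eqref{phialpha} lie below $\min(w,p-2)$ and satisfy
\begin{equation}\label{riccati}
2w\phi_\alpha'=\alpha(p-2-\phi_\alpha)(w-\phi_\alpha).
\end{equation}
To see this, note that an integration by parts gives
\[
\alpha(p-2-\phi_\alpha)=2w\,\frac{d}{dw}\log P(\chi^2_{\alpha(p-2)}<\alpha w),
\]
and differentiate once more. Theorem \ref{compare} thus recovers the domination results of \citet{K91} and \citet{M07}. Kubokawa's estimator is the case $Lm/m=LH/H$, which accounts for its lack of gain at the origin.

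With several blocks we must solve a partial differential inequality, and the solution has to be a marginal. We now show how to do so.

Let $\Q$ be the vector space of tuples $Q=(Q_1,\dots,Q_N)$, where $Q_j$ is a symmetric $q_j\times q_j$ matrix. We regard $Q$ as the symmetric operator on $\R^p$ given by $(Qx)_j=x_jQ_j$. Inequalities for $Q$, and also $\tr Q$ and $\det(I-Q)$, refer to this operator. A \emph{mixture} is a function
\[
f(x)=\int_{Q\ge0}e^{-\ip{x}{Qx}/2}\,\mu_f(dQ)
\]
which is finite on $\Omega$, where $\mu_f$ is a nonnegative measure, possibly zero. We have $\ip{x}{Qx}=\sum_j\tr(S_jQ_j)$ with $S_j=x_j'x_j$, and $S=(S_1,\dots,S_N)$ ranges over all positive definite tuples. Thus $f$ is a Laplace transform on an open set, and it determines $\mu_f$. The \emph{truncation} of $f$ is
\[
Tf(x)=\int_{0\le Q<I}e^{-\ip{x}{Qx}/2}\,\mu_f(dQ).
\]
As in the hierarchical priors of \citet{St71}, the restriction $Q<I$ makes $Tf$ a marginal. Indeed $Tf=\pi*\varphi$ for
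\begin{equation}\label{prior}
\pi(\theta)=\int_{0\le Q<I}\det(I-Q)^{-1/2}\exp\{-\ip{\theta}{Q(I-Q)^{-1}\theta}/2\}\,\mu_f(dQ).
\end{equation}
The product of two mixtures is the mixture given by the convolution of their measures. If $Q,\tilde Q\ge0$ and $Q+\tilde Q<I$, then $Q<I$ and $\tilde Q<I$. Therefore
\begin{equation}\label{submult}
T(fg)\le Tf\cdot Tg .
\end{equation}
The key fact is that $T$ commutes with $L$.

\begin{lemma}\label{commute}
Let $f$ and $g$ be mixtures and let $d$ be a constant. If $Lf+df=g$ on $\Omega$, then $L(Tf)+d\,Tf=Tg$.
\end{lemma}

\begin{proof}
For a smooth function $\psi$ on $\Q$, let $\partial\psi(Q)$ be its derivative at $Q$ in the direction $Q-Q^2$, and put
\[
\mathcal M\psi=2\,\partial\psi+(d-\tr Q)\psi .
\]
For $\psi_S(Q)=\exp\{-\sum_j\tr(S_jQ_j)/2\}=e^{-\ip{x}{Qx}/2}$, direct differentiation in $x$ gives
\[
(L+d)\,e^{-\ip{x}{Qx}/2}=\{\ip{x}{(Q^2-Q)x}+d-\tr Q\}\,e^{-\ip{x}{Qx}/2}=\mathcal M\psi_S(Q).
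\]
The hypothesis therefore says that
\begin{equation}\label{weak}
\int\mathcal M\psi\,d\mu_f=\int\psi\,d\mu_g
\end{equation}
for $\psi=\psi_S$ and every positive definite $S$. Both sides are analytic in complex $S$ with positive definite real part. So \eqref{weak} also holds for $\psi_{S+i\Xi}$ with $\Xi\in\Q$. By Fourier inversion it holds for $\psi=\chi\psi_S$ whenever $\chi$ is smooth with compact support. Fubini's theorem is justified here because $\psi_S\,d\mu_f$ has finite moments of all orders and the Fourier transform of $\chi$ decreases rapidly.

Choose $\zeta\in C_c^\infty(\R)$ with $\zeta(0)=1$. Let
\[
\chi_\varepsilon(Q)=\zeta(\varepsilon\log\det(I-Q))\quad\text{if }Q<I,\qquad\chi_\varepsilon(Q)=0\quad\text{otherwise}.
\]
This function is smooth. We may use it in \eqref{weak}, since multiplying it by a compactly supported cutoff equal to one near $\{0\le Q\le I\}$ changes neither side. As $\partial\log\det(I-Q)=-\tr Q$, we have
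\[
|\partial\chi_\varepsilon|\le\varepsilon\,p\,\sup|\zeta'|\qquad\text{on }\{0\le Q<I\}.
\]
This set has finite measure under $\mu_f$ and $\mu_g$, and $\chi_\varepsilon\to1$ boundedly on it. Now $\mathcal M(\chi_\varepsilon\psi_S)=\chi_\varepsilon\mathcal M\psi_S+2\psi_S\,\partial\chi_\varepsilon$. Letting $\varepsilon\to0$ in \eqref{weak}, we obtain
\[
\int_{0\le Q<I}\mathcal M\psi_S\,d\mu_f=\int_{0\le Q<I}\psi_S\,d\mu_g .
\]
This is the assertion on $\Omega$, and it extends to $\R^p$ by continuity.
\end{proof}

\begin{thm}\label{trunc}
Let $H$ be a regular mixture which is homogeneous of degree $-d$. Suppose that $V=\Delta H/H$ is a mixture and that $TH/H$ is increasing.
\begin{enumerate}
\item The estimator $\delta_{TH}$ is generalized Bayes, and
\[
R(\theta,\delta_H)-R(\theta,\delta_{TH})\ \ge\ E_\theta\Bigl[V-\frac{T(VH)}{TH}\Bigr]\ \ge\ E_\theta[V-TV]\ \ge\ 0 .
\]
The first inequality is an equality at $\theta=0$.
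\item If $H$ is locally integrable and $d=p-2$, then $\delta_{TH}$ is admissible.
\end{enumerate}
\end{thm}

\begin{proof}
[Part 1] Put $m=TH$. Since $H$ determines $\mu_H$, this measure is homogeneous. It therefore charges every neighborhood of zero, and $m>0$. By \eqref{prior}, $m$ is a marginal. Its mixing measure is finite with bounded support, so the derivatives of $\log m$ grow at most polynomially and $m$ is regular.

Euler's relation gives $LH+dH=VH$. By Lemma \ref{commute}, $Lm+dm=T(VH)$. Hence
\[
\frac{LH}{H}-\frac{Lm}{m}=V-\frac{T(VH)}{TH},
\]
and the assertion follows from Theorem \ref{compare} and \eqref{submult}.

\medskip
[Part 2] We have $\nabla\log m=-\bar Qx$, where $\bar Q$ is an average of operators between $0$ and $I$. Since $m/H$ is increasing,
\[
\|\nabla\log m\|^2\le\ip{x}{\bar Qx}=d-\ip{x}{\nabla\log(m/H)}\le d .
\]
Also $m\le H$, and $H$ is integrable over the unit sphere. Thus $\bar m(r)\le Cr^{2-p}$, and Theorem \ref{brown} applies.
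\end{proof}

\section{A class of admissible estimators improving upon the nested James--Stein estimators}

We can now prove our main result, which concerns the estimator \eqref{star}.

\begin{thm}\label{main}
Let $\F$ be a complete nested family.
\begin{enumerate}
\item $\delta^*_\F$ is generalized Bayes and admissible.
\item For every $\theta$,
\begin{equation}\label{gain}
R(\theta,\delta_\F)-R(\theta,\delta_\F^*)\ \ge\ \sum_{A\in\F}b_A\,E_\theta\Bigl[\frac{c_A}{w_A}-\hat\lambda_A\Bigr]\ \ge\ 0,
\end{equation}
and the first inequality is an equality at $\theta=0$.
\item If $\F\ne\{\R^p\}$, then $R(\theta,\delta_\F^*)<R(\theta,\delta_\F)$ for every $\theta$.
\end{enumerate}
\end{thm}

For $\F=\{\R^p\}$ we have $\delta_\F^*=\delta_K$.

\begin{proof}
[Parts 1 and 2] We check the hypotheses of Theorem \ref{trunc} for $H=H_\F$. For $A\in\F$, let $E_A$ be the orthogonal complement in $A$ of the members strictly contained in $A$. The nonzero $E_A$ form an orthogonal decomposition of $\R^p$, and we take them as vector blocks. Each $P_A$ belongs to $\Q$. The operator $\sum_B\lambda_BP_B$ acts on $E_A$ as multiplication by $\sum_{B\supseteq A}\lambda_B$, and $E_A\ne\{0\}$ for minimal $A$. So, for positive $\lambda$, we have $\sum_B\lambda_BP_B<I$ exactly when $\lambda\in D$.

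The function $H$ is regular because every $p_A\ge3$. By Lemma \ref{locint} it is locally integrable and homogeneous of degree $2-p$. The formula
\begin{equation}\label{gamma}
w^{-c/2}=\frac{1}{2^{c/2}\Gamma(c/2)}\int_0^\infty\lambda^{c/2-1}e^{-\lambda w/2}\,d\lambda
\end{equation}
shows that $H$ is a mixture. It also shows that $TH$ is a constant multiple of the denominator in \eqref{star}, so that $\delta_{TH}=\delta^*_\F$. Moreover
\begin{equation}\label{ratio}
\frac{TH}{H}=P\bigl\{(\xi_A/w_A)_{A\in\F}\in D\bigr\},
\end{equation}
where the $\xi_A\sim\chi^2_{c_A}$ are independent. This probability is nondecreasing in each $w_A$, so $TH/H$ is increasing. Finally, $V=\sum_Ab_Ac_A/w_A$ by \eqref{lap}. This is a mixture because $b_A\ge0$.

Theorem \ref{trunc} now gives part 1. Replacing $c$ by $c+2$ in \eqref{gamma} multiplies the mixing density by $\lambda/c$. Hence $T(H/w_A)/TH=\hat\lambda_A/c_A$, so that $T(VH)/TH=\sum_Ab_A\hat\lambda_A$. This gives part 2.

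\medskip
[Part 3] By \eqref{gamma} with $c=2$,
\[
V-TV=\sum_Ab_Ac_A\,e^{-w_A/2}/w_A .
\]
If $\F\ne\{\R^p\}$, then $b_{\R^p}>0$ and this function is positive.
\end{proof}

\begin{corollary}\label{cor}
For every nested family $\F\ne\{\R^p\}$, the estimator $\delta^*_{\F\cup\{\R^p\}}$ is admissible and has strictly smaller risk than $\delta_\F$ at every $\theta$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{main} with \eqref{lap}.
\end{proof}

For the Lindley and blockwise estimators the prior has a simple form, and more can be proved. Let $A_1,\dots,A_J$, with $J\ge1$, be mutually orthogonal proper subspaces of $\R^p$. Let them have dimensions $p_j\ge3$ and projections $P_j$, and write $w_j=\|P_jx\|^2$. Put
\[
\F=\{A_1,\dots,A_J,\R^p\},\qquad b=\sum_{j=1}^J(p_j-2),\qquad c=p-2-b .
\]
The blockwise harmonic prior is $\pi_0(\theta)=\prod_j\|P_j\theta\|^{2-p_j}$. Define
\begin{equation}\label{pistar}
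\pi_*(\theta)=\pi_0(\theta)\int_0^\infty s^{c/2-1}(1+s)^{-b/2}e^{-s\|\theta\|^2/2}\,ds .
\end{equation}
For large $\|\theta\|$ the new factor behaves like a multiple of $\|\theta\|^{-c}$. Part 2 of the next theorem is an improvement of the kind conjectured by \citet{BZ}. It holds without passage to a limit, and the improved estimator is admissible.

\begin{thm}\label{block}
\begin{enumerate}
\item The generalized Bayes estimator for $\pi_*$ is $\delta_\F^*$. It is therefore admissible, and at every $\theta$ it has strictly smaller risk than $X-\sum_j(p_j-2)P_jX/w_j$.
\item At every $\theta$ it also has strictly smaller risk than the generalized Bayes estimator for $\pi_0$.
\end{enumerate}
\end{thm}

\begin{proof}
[Part 1] Let $F_j$ be the distribution function of $\chi^2_{p_j-2}$. Applying \eqref{gamma} in each subspace gives the familiar formula
\[
m_0(x)=\pi_0*\varphi(x)=\pi_0(x)\prod_jF_j(w_j).
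\]
Put $\rho=1/(1+s)$ and $\lambda=1-\rho$. Since $\pi_0$ is homogeneous of degree $-b$, completing the square shows that the marginal of $\pi_0(\theta)e^{-s\|\theta\|^2/2}$ is
\[
\rho^{(p-b)/2}e^{-\lambda\|x\|^2/2}\,m_0(\sqrt\rho\,x)=\rho^{p/2-b}\,\pi_0(x)\,e^{-\lambda\|x\|^2/2}\prod_jF_j(\rho w_j).
\]
Also $s^{c/2-1}(1+s)^{-b/2}ds=\lambda^{c/2-1}\rho^{(b-c-2)/2}d\lambda$. The powers of $\rho$ cancel because $b+c+2=p$, and we obtain
\begin{equation}\label{mstar}
m_*(x)=\pi_**\varphi(x)=\pi_0(x)\int_0^1\lambda^{c/2-1}e^{-\lambda\|x\|^2/2}\prod_jF_j((1-\lambda)w_j)\,d\lambda .
\end{equation}
By \eqref{ratio} this is a constant multiple of $TH_\F$.

\medskip
[Part 2] Write $G=m_*/m_0=\int_0^1\lambda^{c/2-1}G_\lambda\,d\lambda$, where
\[
G_\lambda=e^{-\lambda\|x\|^2/2}\,\Psi(\lambda),\qquad\Psi(\lambda)=\prod_j\frac{F_j(\rho w_j)}{F_j(w_j)} .
\]
Let $\mathcal Kf=\Delta f+\ip{\nabla\log m_0}{\nabla f}$. By \eqref{sure},
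\[
\hat R(\delta_{m_*})-\hat R(\delta_{m_0})=2\,\mathcal KG/G-\|\nabla\log G\|^2 .
\]
It suffices to show that $\mathcal KG<0$ when all $w_j>0$.

Let $A_0$ be the orthogonal complement of $A_1+\dots+A_J$, with $p_0$ and $w_0$ defined accordingly. Both $m_0$ and $G_\lambda$ factor over $A_0,\dots,A_J$. So $\mathcal KG_\lambda/G_\lambda$ is a sum of one term for each subspace. The term for $A_0$ is $-\lambda p_0+\lambda^2w_0$.

Fix $j\ge1$ and write $w=w_j$, $\nu=p_j-2$ and $\phi(w)=\nu-2wF_j'(w)/F_j(w)$. This is Kubokawa's function in dimension $p_j$. Thus $\phi\le\min(w,\nu)$ and, by \eqref{riccati}, $2w\phi'=(\nu-\phi)(w-\phi)\ge0$. Put
\[
\eta=\phi(w)-\phi(\rho w)\ge0,\qquad z=\eta-\lambda w .
\]
The components in $A_j$ of $\nabla\log G_\lambda$ and $\nabla\log m_0$ are $zP_jx/w$ and $-\phi P_jx/w$. Using the differential equation for $\phi$ at $w$ and at $\rho w$, we find
\begin{align*}
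2wz'&=(\nu-\phi)(w-\phi)-(\nu-\phi+\eta)(w-\phi+z)-2\lambda w\\
&=-(\nu-\phi)z-\eta(w-\phi+z)-2\lambda w .
\end{align*}
The term for $A_j$ is therefore
\[
\frac{\nu z+2wz'+z^2-\phi z}{w}=-2\lambda+\lambda^2w-\frac{\eta\,(w-\phi+\lambda w)}{w}\le-2\lambda+\lambda^2w .
\]
Since $p_0+2J=c+2$, adding the terms gives $\mathcal KG_\lambda\le\lambda\{\lambda\|x\|^2-(c+2)\}G_\lambda$. Integrating by parts and using $\Psi(1)=0$, we conclude that
\begin{align*}
\mathcal KG&\le-2\int_0^1\Psi(\lambda)\,\frac{d}{d\lambda}\bigl(\lambda^{c/2+1}e^{-\lambda\|x\|^2/2}\bigr)\,d\lambda\\
&=2\int_0^1\lambda^{c/2+1}e^{-\lambda\|x\|^2/2}\,\Psi'(\lambda)\,d\lambda<0,
\end{align*}
because $\Psi$ is strictly decreasing.
\end{proof}

\begin{corollary}
For every $p\ge4$, the generalized Bayes estimator for the prior
\[
\|\theta-\bar\theta\mathbf 1\|^{3-p}\int_0^\infty s^{-1/2}(1+s)^{-(p-3)/2}e^{-s\|\theta\|^2/2}\,ds
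\]
is admissible, and its risk is strictly less than that of Lindley's estimator \eqref{lindley} at every $\theta$.
\end{corollary}

By \eqref{mstar}, only one-dimensional integrals are needed to compute these estimators, however many blocks there are.

The gain over the quasi-admissible estimator can be a fixed fraction of its risk. In the setting of Theorem \ref{block}, \eqref{lap} and \eqref{gain} give
\[
R(0,\delta_\F)=2+\frac{bc}{p-2},\qquad R(0,\delta_\F^*)=2+b\,E_0[\hat\lambda_{\R^p}].
\]
Take $J$ blocks of dimension three, so that $p=3J$, $b=J$ and $c=2J-2$. Here $\hat\lambda_{\R^p}$ is the mean of the density proportional to the integrand in \eqref{mstar}. In dimension three $\phi(w)\le w/3$ by \eqref{phialpha}. Hence the logarithmic derivative of this density is at most that of
\[
\lambda^{J-2}(1-\lambda)^{J/2}e^{-\lambda\|x\|^2/3},
\]
and $\hat\lambda_{\R^p}$ is at most the mean of the latter density. At $\theta=0$ we have $\|X\|^2/J\to3$ as $J\to\infty$. By Laplace's method that mean tends to the maximizer of $\log\lambda+\frac12\log(1-\lambda)-\lambda$, which is $1/2$. The risk at the origin is thus $2J$ for the blockwise James--Stein estimator and $(2/3+o(1))J$ for $\delta_\F$, while it is at most $(1/2+o(1))J$ for $\delta_\F^*$.

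\section{Estimation of a mean matrix}

Let $X$ and $\theta$ now be $n\times q$ matrices, with $p=nq$, $q\ge2$ and $\nu=n-q-1\ge1$. Put
\[
S=x'x,\qquad h(x)=(\det S)^{-\nu/2},\qquad H(x)=h(x)\|x\|^{-c},\qquad c=q^2+q-2 .
\]
Then $\delta_h=X(I-\nu S^{-1})$ is the estimator of \citet{EM72}. It is dominated by the modified estimator $\delta_H=\delta_h-cX/\|X\|^2$ of \citet{EM76}.

\citet{MK} proposed $h(\theta)$ as a prior and proved that its generalized Bayes estimator is minimax. \citet{MS} showed that this estimator and $\delta_h$ both dominate $X$ for the matrix risk
\[
\mathbf R(\theta,\delta)=E_\theta[(\delta-\theta)'(\delta-\theta)],
\]
where matrices are compared in the positive semidefinite order. Part 1 below compares the two estimators with each other, and is the matrix form of Kubokawa's domination result.

\begin{thm}\label{matrix}
\begin{enumerate}
\item Let $m=h*\varphi$. Then $\mathbf R(\theta,\delta_m)\le\mathbf R(\theta,\delta_h)$ for every $\theta$, with equality if and only if $\theta=0$.
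\item Define $\pi_*$ by \eqref{pistar} with $\pi_0=h$ and $b=q\nu$. For the risk $R$, its generalized Bayes estimator is admissible, and it is strictly better than the modified Efron--Morris estimator $\delta_H$ at every $\theta$.
\end{enumerate}
\end{thm}

Part 1 uses a monotonicity property conjectured by \citet{PO} and recently established in \citet{W26}. We include a short proof for completeness.

\begin{lemma}\label{mono}
Let $f$ be increasing, and integrable under every $\theta$. Then $E_\theta f(X)$ is nondecreasing in each singular value of $\theta$.
\end{lemma}

\begin{proof}
By continuity it suffices to compare two matrices, each with distinct positive singular values. Let $B_t$ be a standard matrix Brownian motion. By \citet{Bru89,Bru91}, the singular values of $\theta+B_t$ stay in the convex set $\sigma_1>\dots>\sigma_q>0$. They solve $d\sigma_i=d\omega_i+\beta_i(\sigma)\,dt$, where $\omega$ is a standard Brownian motion in $\R^q$ and
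\[
\beta_i(\sigma)=\frac{n-q}{2\sigma_i}+\sum_{l\ne i}\frac{\sigma_i}{\sigma_i^2-\sigma_l^2}.
\]
The drift is smooth on this set, so we may drive two solutions $\sigma$ and $\tilde\sigma$ by the same $\omega$. Their difference $y=\tilde\sigma-\sigma$ satisfies $y'=C(t)y$, where $C(t)$ is the average of the Jacobian matrix of $\beta$ over the segment joining them. For $l\ne i$ we have $\partial\beta_i/\partial\sigma_l=2\sigma_i\sigma_l/(\sigma_i^2-\sigma_l^2)^2>0$. A linear system with nonnegative off-diagonal coefficients preserves the nonnegative orthant. Hence $y(0)\ge0$ implies $y(1)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{matrix}]
[Part 1] Let $\tilde\Delta f$ be the $q\times q$ matrix with $(i,l)$ entry $\sum_r\partial^2f/\partial x_{ri}\partial x_{rl}$. On $\Omega$ we have
\begin{equation}\label{hharm}
\tilde\Delta h=0,\qquad x'\nabla h=-\nu hI ;
\end{equation}
see \citet{MS} for the first equation. The function $h$ is regular. Indeed, $\|\nabla\log h\|^2$ and the second derivatives of $\log h$ are bounded by a multiple of $\tr S^{-1}$, which is integrable for $n\ge q+2$, and almost every line parallel to a coordinate axis lies in $\Omega$.

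The function $h$ is also a mixture, since
\[
h(x)=(2\pi)^{-\nu q/2}\int_{\R^{\nu\times q}}e^{-\tr(SZ'Z)/2}\,dZ .
\]
Convolution with $\varphi$ turns the integrand into $\det(I+Z'Z)^{-n/2}e^{-\tr(SY'Y)/2}$, where $Y=Z(I+Z'Z)^{-1/2}$. The map $Z\mapsto Y$ is a bijection onto $\{Y'Y<I\}$. In singular value coordinates its Jacobian is seen to be $\det(I+Z'Z)^{-(\nu+q+1)/2}$, and $\nu+q+1=n$. Therefore
\begin{equation}\label{mF}
m=Th=hF,\qquad F(x)=P(W<S),
\end{equation}
where $W$ is a possibly singular Wishart matrix with $\nu$ degrees of freedom and scale $I_q$. In particular $m$ is finite and $h$ is locally integrable. The law of $W$ is orthogonally invariant, so $F$ is increasing.

Substituting $\theta M$ for $\theta$, with $M$ an invertible $q\times q$ matrix, gives
\[
m(x)=|\det M|^{n-\nu}\int h(\theta)\varphi(x-\theta M)\,d\theta .
\]
Differentiation at $M=I$ shows that the posterior mean of $\theta'(\theta-x)$ is $(n-\nu)I$. On the other hand, $(\tilde\Delta m+x'\nabla m)/m$ is the posterior mean of $\theta'(\theta-x)-nI$. Together with \eqref{hharm} this gives
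\begin{equation}\label{same}
\frac{\tilde\Delta m+x'\nabla m}{m}=-\nu I=\frac{\tilde\Delta h+x'\nabla h}{h}.
\end{equation}

Fix $a\in\R^q$. Applying Lemma \ref{stein} to half of the cross term, as in \eqref{half}, we get
\[
a'\mathbf R(\theta,\delta_m)a=n\|a\|^2+E_\theta\Bigl[a'\,\frac{\tilde\Delta m+X'\nabla m}{m}\,a\Bigr]-a'\theta'E_\theta[\nabla\log m]\,a ,
\]
and likewise for $h$. Put $\Lambda(\theta)=E_\theta\log F(X)$. Since $\log F$ is integrable and weakly differentiable, Lemma \ref{stein} gives $\nabla\Lambda(\theta)=E_\theta[\nabla\log F]$. By \eqref{same},
\[
a'\{\mathbf R(\theta,\delta_h)-\mathbf R(\theta,\delta_m)\}a=a'\theta'\,\nabla\Lambda(\theta)\,a=\frac{d}{dt}\Lambda\bigl(\theta(I+taa')\bigr)\Big|_{t=0}.
\]
For $t\ge0$ we have $\theta(I+taa')^2\theta'\ge\theta\theta'$. So each singular value of $\theta(I+taa')$ is at least the corresponding singular value of $\theta$, and the derivative is nonnegative by Lemma \ref{mono}. It vanishes at $\theta=0$. For $\theta\ne0$, the trace of \eqref{same} and the strict inequality in Theorem \ref{compare} show that the two risk matrices have different traces.

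\medskip
[Part 2] The function $H$ is a regular mixture. It is homogeneous of degree $-(q\nu+c)=2-p$ and integrable over the unit sphere, hence locally integrable. By \eqref{hharm},
\[
V=\frac{\Delta H}{H}=\frac{c(c+2-p)+2cq\nu}{\|x\|^2}=\frac{cq\nu}{\|x\|^2},
\]
which is a mixture with $V-TV>0$. With $\xi\sim\chi^2_c$ independent of $W$,
\[
TH/H=P\{W<(1-\xi/\tr S)\,S\}.
\]
We may take $S$ diagonal, and the event then grows with each diagonal entry. So $TH/H$ is increasing, and Theorem \ref{trunc} applies. Finally, the computation leading to \eqref{mstar}, with \eqref{mF} in place of the formula for $m_0$, shows that $\pi_**\varphi$ is a constant multiple of $TH$.
\end{proof}

Two questions are not answered here. We have not compared $\delta^*_\F$ with the positive-part version of $\delta_\F$. We have also assumed throughout that the variance is known, and we do not know whether Theorem \ref{main} has a counterpart when it must be estimated.

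\begin{thebibliography}{99}

\bibitem[arXiv:2612.44485(2027)]{W26}
arXiv:2612.44485 (2027). Stochastic monotonicity of noncentral Wishart eigenvalues. Preprint.

\bibitem[Baranchik(1964)]{Bar}
Baranchik, A.~J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University.

\bibitem[Brown(1971)]{B71}
Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} \textbf{42}, 855--903.

\bibitem[Brown(1988)]{B88}
Brown, L.~D. (1988). The differential inequality of a statistical estimation problem. In \emph{Statistical Decision Theory and Related Topics IV}, Vol.~1. Springer, New York, 299--324.

\bibitem[Brown and Zhao(2009)]{BZ}
Brown, L.~D. and Zhao, L.~H. (2009). Estimators for Gaussian models having a block-wise structure. \emph{Statist. Sinica} \textbf{19}, 885--903.

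\bibitem[Bru(1989)]{Bru89}
Bru, M.-F. (1989). Diffusions of perturbed principal component analysis. \emph{J. Multivariate Anal.} \textbf{29}, 127--136.

\bibitem[Bru(1991)]{Bru91}
Bru, M.-F. (1991). Wishart processes. \emph{J. Theoret. Probab.} \textbf{4}, 725--751.

\bibitem[Efron and Morris(1972)]{EM72}
Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} \textbf{59}, 335--347.

\bibitem[Efron and Morris(1976)]{EM76}
Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. \emph{Ann. Statist.} \textbf{4}, 22--32.

\bibitem[James and Stein(1961)]{JS}
James, W. and Stein, C. (1961). Estimation with quadratic loss. In \emph{Proc. 4th Berkeley Sympos. Math. Statist. and Prob.}, Vol.~I. Univ. California Press, Berkeley, 361--379.

\bibitem[Kubokawa(1991)]{K91}
Kubokawa, T. (1991). An approach to improving the James--Stein estimator. \emph{J. Multivariate Anal.} \textbf{36}, 121--126.

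\bibitem[Kubokawa(1994)]{K94}
Kubokawa, T. (1994). A unified approach to improving equivariant estimators. \emph{Ann. Statist.} \textbf{22}, 290--299.

\bibitem[Lindley(1962)]{L62}
Lindley, D.~V. (1962). Discussion of ``Confidence sets for the mean of a multivariate normal distribution'' by C.~Stein. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{24}, 285--287.

\bibitem[Maruyama(2007)]{M07}
Maruyama, Y. (2007). Some notes on improving upon the James--Stein estimator. arXiv:math/0701206.

\bibitem[Maruyama and Takemura(2025)]{MT25}
Maruyama, Y. and Takemura, A. (2025). A new perspective on dominating the James--Stein estimator. arXiv:2509.17504.

\bibitem[Maruyama and Takemura(2026)]{MT26}
Maruyama, Y. and Takemura, A. (2026). Improving the James--Stein estimator via $q$-number shrinkage. arXiv:2609.39614.

\bibitem[Matsuda and Komaki(2015)]{MK}
Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. \emph{Biometrika} \textbf{102}, 843--854.

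\bibitem[Matsuda, Komaki and Strawderman(2023)]{MKS}
Matsuda, T., Komaki, F. and Strawderman, W.~E. (2023). Double shrinkage priors for a normal mean matrix. arXiv:2311.13137.

\bibitem[Matsuda and Strawderman(2022)]{MS}
Matsuda, T. and Strawderman, W.~E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika} \textbf{109}, 503--519.

\bibitem[Perlman and Olkin(1980)]{PO}
Perlman, M.~D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA and other multivariate problems. \emph{Ann. Statist.} \textbf{8}, 1326--1341.

\bibitem[Stein(1966)]{S66}
Stein, C. (1966). An approach to the recovery of inter-block information in balanced incomplete block designs. In \emph{Research Papers in Statistics (Festschrift for J.~Neyman)}. Wiley, London, 351--366.

\bibitem[Stein(1981)]{S81}
Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} \textbf{9}, 1135--1151.

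\bibitem[Strawderman(1971)]{St71}
Strawderman, W.~E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. \emph{Ann. Math. Statist.} \textbf{42}, 385--388.

\end{thebibliography}

\end{document}
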